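# A Gaussian Threshold for Second-Order Tests in Optimal Control with Dependent, Strictly Complementary Control Constraints

Claude

*Autonomous unpublished manuscript*

When the gradients of the active control constraints are only positively independent, quadratic growth is characterized by a maximum of quadratic forms over infinitely many multipliers. Under strict complementarity and the qualification conditions of Bonnans and Osmolovskiĭ, we show that one form, obtained from a pointwise quadratic minorant of the constraint curvature, recovers the growth constant up to an explicit Gaussian defect $\Delta$. This loss is sharp at every strictly complementary corner of a control set. For a class of linear-quadratic problems with a fixed rational corner, $\Delta>0$ and growing state dimension, telling a nonminimum from a minimum with growth constant at least $\Delta+\varepsilon$ takes polynomial time, while the same task with $\Delta-\varepsilon$ is NP-hard.

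## 1. Introduction

We ask how far second-order conditions for optimal control can be simplified when the active control constraints have linearly dependent gradients. With independent gradients and a unique multiplier, one has to examine a single quadratic form. Under strict complementarity and Legendre conditions, this can be done with a Riccati equation; see Zeidan [20].

Bonnans and Osmolovskiĭ [7] characterized quadratic growth under uniform positive linear independence. Their criterion involves the maximum $\Omega$ of the Hessians of the Lagrangian over a set of multipliers that may be infinite dimensional. A maximum over multipliers also appears in the later works [6, 16].

In finite dimension, the possibility of using one multiplier has been studied at length. It can fail, as in the example of Anitescu [2]. It holds under strict complementarity when the multipliers form a segment, by Yuan's lemma [19]; see Baccari and Trad [3]. Andreani, Haeser, da Rosa and Silveira [1] give recent sufficient rank conditions. Murty and Kabadi [14] showed that testing local optimality is NP-hard, using many constraints without strict complementarity.

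Our contribution is the exact price of removing the maximum in optimal control. We assume throughout the qualification conditions of [7] and strict complementarity. Let $\alpha$ be the coercivity constant of $\Omega$ on the critical directions. We attach to the control constraints a number $\Delta\ge0$, which vanishes exactly when, at almost every time, one multiplier has the largest curvature in all locally critical directions. We prove the following.

- Pointwise quadratic minorants of the curvature certify every growth constant below $\alpha-\Delta$ (Theorem 3.2).
- For every corner (Section 4.1) with $\Delta>0$, there are problems of arbitrarily large state dimension $n$ with $\alpha\ge\Delta-\varepsilon$ in which any $\exp(c_0n)$ such forms have a common negative direction (Theorem 4.3).
- For the linear-quadratic problems of Section 4.1 with a fixed rational corner, $\Delta$ is also the threshold between polynomial time and NP-hardness (Theorem 5.4). On this class, no polynomial-time test of any kind has a smaller worst-case loss, unless P = NP.
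- With $q$ convex constraints and a convex second variation of the remaining data, one Lagrange multiplier loses at most the factor $\Gamma_q=\mathbb E\max_{i\le q}\gamma_i^2$, where the $\gamma_i$ are independent standard normal variables. This factor is sharp, and for $q\ge2$ any better approximation of $\alpha$ is NP-hard (Theorem 3.3 and Corollary 5.5). In particular $\Gamma_2=1+2/\pi$, although two constraints cause no loss in finite dimension.

Several tools come from other fields. Combining Gaussian averaging with separation is the idea behind Maurey's extension theorem [13], and $\Delta$ is an additive analogue of a type 2 constant. Nemirovski, Roos and Terlaky [15] obtained related logarithmic bounds in finite dimension. Bhattiprolu, Lee and Naor [5] related type 2 to the approximability of quadratic maximization. Our hardness proof follows the central limit strategy of Guruswami, Raghavendra, Saket and Wu [11] and of Briët, Regev and Saket [8]. The argument in [8] uses an outer $L^1$ norm to discard vectors concentrated on few blocks. Here the outer norm is $L^2$, so such vectors cannot be discarded, and Lemma 5.1 supplies the estimate needed instead.

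Section 2 recalls the criterion of [7] and introduces the defect. Section 3 contains the reduction to one form, Section 4 the examples showing sharpness, and Section 5 the complexity results.

## 2. Quadratic tests

### 2.1. The second-order condition

Consider, for $u\in L^\infty(0,T;\mathbb R^m)$ and $y\in W^{1,\infty}(0,T;\mathbb R^n)$, the problem

$$
\begin{gathered}
\operatorname{Min}\ \int_0^T\ell(u,y)\,dt+\phi(y(0),y(T));\qquad \dot y=f(u,y),\\
g(u(t))\le0\ \text{ a.e.},\qquad \Phi(y(0),y(T))\in\{0\}^{r_1}\times\mathbb R_-^{r_2}.
\end{gathered}\tag{P}
$$

The data are $C^2$, $f$ is Lipschitz, and $g$ has $q$ components. Let $\hat J$ and $G$ be the cost and the initial-final constraint, viewed as functions of $(u,y(0))$. For a symmetric matrix $R$ we write $R[x]=x^\top Rx$.

Fix a feasible $\bar w=(\bar u,\bar y)$, and let $I_t$ be the set of control constraints active at time $t$. A *multiplier* is a pair $(\lambda,\mu)$, with $\lambda\in L^\infty$, that satisfies the usual sign and complementarity conditions and makes $\hat J+\mu G+\int\lambda g(u)\,dt$ stationary. Our standing hypotheses are the following.

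**(H1)** $G'_{1:r_1}$ is onto. Its kernel contains some $(\bar v,\bar z_0)\in L^\infty\times\mathbb R^n$ such that, for some $\beta>0$, we have $g_i(\bar u)+g_i'(\bar u)\bar v\le-\beta$ a.e. for all $i$, and $G_j'(\bar v,\bar z_0)\le-\beta$ for all active initial-final inequalities.

**(H2)** For some $\varepsilon_R>0$, the derivative of the active initial-final constraints, equalities included, is onto from the space of those $(v,z_0)$ for which $g_i'(\bar u(t))v(t)=0$ whenever $g_i(\bar u(t))\ge-\varepsilon_R$.

**(H3)** Some multiplier has $\lambda_i(t)>0$ for all $i\in I_t$ a.e., and $\mu_j>0$ for all active initial-final inequalities.

Given (H3), hypotheses (H1) and (H2) are conditions (61) and (80) of [7]. By [7, Lemma 4.3], $\mu$ is unique, and hence so is the costate $p$. With $H=\ell+pf$, the possible $\lambda$ are the measurable selections of

$$\Lambda_t=\{\lambda\ge0;\ \lambda g(\bar u(t))=0,\ H_u(\bar w(t),p(t))+\lambda g'(\bar u(t))=0\}.$$

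These polytopes are uniformly bounded, since (H1) gives $\beta\sum_i\lambda_i\le H_u\bar v$. Fix an integer $\kappa\ge1$ that bounds $\|\lambda g''(\bar u(t))\|$ for $\lambda\in\Lambda_t$ a.e., and set

$$E_t=\operatorname{Ker}g'_{I_t}(\bar u(t)),\qquad \omega_t(x)=\max_{\lambda\in\Lambda_t}\lambda g''(\bar u(t))[x]\quad(x\in E_t).$$

By (H3), the critical cone $\mathcal C$ is a linear space. It consists of the $e=(v,z_0)\in L^2\times\mathbb R^n$ that satisfy $v(t)\in E_t$ a.e. and annihilate the derivatives of the active initial-final constraints. We assume $\mathcal C\neq\{0\}$ and put $\|e\|^2=\|v\|_2^2+|z_0|^2$.

Let $Q$ be the Hessian of $\hat J+\mu G$. The maximum over all multipliers of the Hessian of the Lagrangian, and its *growth constant*, are

$$\Omega(e)=Q(e)+\int_0^T\omega_t(v(t))\,dt,\qquad \alpha=\inf\{\Omega(e);\ e\in\mathcal C,\ \|e\|=1\}.\tag{1}$$

Weak quadratic growth means that, on the feasible points of an $L^\infty$ neighborhood of $\bar w$, the cost exceeds its value at $\bar w$ by at least a fixed positive multiple of $\|w-\bar w\|_2^2$.

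**Theorem 2.1 ([7, Theorems 5.2 and 5.5]).** *Assume* (H1)–(H3). *If $\bar w$ is a weak minimum, then $\alpha\ge0$. Weak quadratic growth holds iff $\alpha>0$ and there are $c_H,\varepsilon_H>0$ such that, for a.a. $t$,*

$$H(u,\bar y(t),p(t))-H(\bar w(t),p(t))\ge c_H|u-\bar u(t)|^2\quad\text{if } g(u)\le0,\ |u-\bar u(t)|\le\varepsilon_H.\tag{2}$$

For a bounded measurable symmetric matrix function $R$, put $\Omega_R(e)=Q(e)+\int_0^T R(t)[v(t)]\,dt$.

**Definition 2.2.** We call $R$ a *quadratic test* if $R(t)[x]\le\omega_t(x)$ for all $x\in E_t$, for a.a. $t$. We set

$$\alpha_1=\sup_{R}\ \inf\{\Omega_R(e);\ e\in\mathcal C,\ \|e\|=1\},$$

where $R$ ranges over all tests. We denote by $\alpha_L$ the same supremum restricted to the tests $R=\lambda g''(\bar u)$ given by multipliers.

Thus $\alpha_L\le\alpha_1\le\alpha$.

### 2.2. The Gaussian defect

Let $E$ be a Euclidean space, and let $\omega$ be the maximum of finitely many quadratic forms on $E$ of norm at most $\kappa$. Then

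$$|\omega(x)-\omega(x')|\le\kappa|x-x'|\,(|x|+|x'|).\tag{3}$$

From now on, $\gamma_1,\gamma_2,\dots$ are independent standard normal variables.

**Definition 2.3.** The *Gaussian defect* of $\omega$ is

$$\Delta(\omega)=\sup\Big\{\mathbb E\,\omega\Big(\sum_j\gamma_jx_j\Big)-\sum_j\omega(x_j);\ \ \sum_j|x_j|^2=1\Big\},$$

where the supremum is over finite families in $E$. It is zero if $E=\{0\}$.

Clearly $0\le\Delta(\omega)\le2\kappa$. For a positive semidefinite operator $X$ on $E$, let $\xi_X$ be a centered Gaussian vector with covariance $X$, and set

$$\psi^+(X)=\mathbb E\,\omega(\xi_X),\qquad \psi^-(X)=\inf\Big\{\sum_j\omega(x_j);\ \sum_jx_jx_j^\top=X\Big\}.$$

The function $\psi^+$ is continuous, $|\psi^\pm(X)|\le\kappa\operatorname{tr}X$, and

$$\Delta(\omega)=\sup_{\operatorname{tr}X=1}\big(\psi^+(X)-\psi^-(X)\big);\qquad R\le\omega\ \Rightarrow\ \operatorname{tr}(RX)\le\psi^-(X).\tag{4}$$

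**Lemma 2.4.** *We have $\Delta(\omega)=0$ iff $\omega$ equals one of the forms that define it.*

**Proof.** A quadratic form has zero defect. Conversely, let $\Delta(\omega)=0$, take $x,x'\in E$, and set

$$h(s)=\omega(x\cos s+x'\sin s)+\omega(-x\sin s+x'\cos s).$$

For each $s$, the two vectors on the right decompose the same operator $X=xx^\top+x'x'^\top$. Hence $\psi^+(X)\le h(s)$. In polar coordinates, $\psi^+(X)$ is the mean of $h$, so $h$ is constant.

The equality $h(0)=h(\pi/4)$ is the parallelogram identity, and therefore the continuous function $\omega$ is a quadratic form. One of the defining forms agrees with it on a set with nonempty interior, hence everywhere. □

In particular, $\Delta(\omega_t)=0$ for affine constraints and for linearly independent ones.

**Example 2.5.** For $\omega(x)=\max(x_1^2,x_2^2)$ on $\mathbb R^2$, we have $\Delta(\omega)=1/\pi$. Indeed, let $\operatorname{tr}X=1$. The difference of the squared coordinates of $\xi_X$ has the law of $a\gamma_1^2-b\gamma_2^2$, with $a,b\ge0$, $a+b\le1$ and $a-b=X_{11}-X_{22}$. Since $\mathbb E|\gamma_1^2-\gamma_2^2|=4/\pi$,

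$$\psi^+(X)\le\tfrac12+\tfrac12|a-b|+\tfrac2\pi\min(a,b)\le\max(X_{11},X_{22})+\tfrac1\pi\le\psi^-(X)+\tfrac1\pi .$$

The family $(\frac12,\pm\frac12)$ gives equality.

**Lemma 2.6.** *Let $\varepsilon>0$.*

(i) *Let $R\le\omega$, and obtain $\tilde R$ from $R$ by raising all eigenvalues below $-\kappa^2/\varepsilon$ to that value. Then $R\le\tilde R\le\omega+\varepsilon|\cdot|^2$.*

(ii) *Let $\mathcal R_\varepsilon=\{R;\ R\le\omega,\ \|R\|\le\kappa^2/\varepsilon+\kappa+\varepsilon\}$. For every $X\succeq0$,*

$$\max_{R\in\mathcal R_\varepsilon}\operatorname{tr}(RX)\ge\psi^+(X)-(\Delta(\omega)+\varepsilon)\operatorname{tr}X.$$

**Proof.** (i) Write $x=x'+x''$, where $x''$ is the component in the modified eigenspaces. By (3),

$$\tilde R[x]=R[x']-\frac{\kappa^2}{\varepsilon}|x''|^2\le\omega(x)+2\kappa|x||x''|-\frac{\kappa^2}{\varepsilon}|x''|^2\le\omega(x)+\varepsilon|x|^2.$$

(ii) The function $\psi^-$ is finite, convex and positively homogeneous on the positive semidefinite cone. At a positive definite $X$ it has a subgradient $R$. Then $\operatorname{tr}(RX)=\psi^-(X)$ and $R[x]\le\psi^-(xx^\top)\le\omega(x)$. By (i) and (4), the form $\tilde R-\varepsilon I$ belongs to $\mathcal R_\varepsilon$ and satisfies the inequality. Both sides of the assertion are continuous in $X$, so it extends to singular $X$. □

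## 3. Reduction to one quadratic form

Both theorems of this section rest on the next lemma. We write $\psi_t^+$ for the function associated with $\omega_t$.

**Lemma 3.1.** *Assume* (H1)–(H3). *Let $\mathcal S$ be a convex, weak∗ compact set of symmetric matrix functions in $L^\infty$. Suppose that, for every finite family $e_j=(v_j,z_{0j})$ in $\mathcal C$, some $R\in\mathcal S$ satisfies*

$$\operatorname{tr}(R(t)X(t))\ge\psi_t^+(X(t))\ \text{ a.e.},\qquad\text{where } X(t)=\sum_jv_j(t)v_j(t)^\top.\tag{5}$$

*Then there is $R\in\mathcal S$ with $\Omega_R(e)\ge\alpha\|e\|^2$ for all $e\in\mathcal C$.*

**Proof.** Put $F(R,e)=\Omega_R(e)-\alpha\|e\|^2$. This function is affine and weak∗ continuous in $R$.

Take $e_1,\dots,e_k\in\mathcal C$. Since $\mathcal C$ is a linear space, the random direction $e=\sum_j\gamma_je_j$ satisfies $\Omega(e)\ge\alpha\|e\|^2$. Taking expectations gives

$$\sum_jQ(e_j)+\int_0^T\psi_t^+(X(t))\,dt\ge\alpha\sum_j\|e_j\|^2.$$

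By (5), $\sum_jF(R,e_j)\ge0$ for some $R\in\mathcal S$. Applying this to the directions $\sqrt{s_j}\,e_j$, we find for each $s\in\mathbb R^k_+$ some $R\in\mathcal S$ with $\sum_js_jF(R,e_j)\ge0$.

Hence the compact convex set $\{(F(R,e_j))_j;\ R\in\mathcal S\}$ cannot be strictly separated from $\mathbb R_+^k$, and so it meets $\mathbb R_+^k$. The closed sets $\{R\in\mathcal S;\ F(R,e)\ge0\}$, $e\in\mathcal C$, thus have the finite intersection property. By compactness they have a common point. □

**Theorem 3.2.** *Assume* (H1)–(H3), *and let $\Delta(\omega_t)\le\Delta$ for a.a. $t$. Then*

$$\alpha-\Delta\le\alpha_1\le\alpha .$$

**Proof.** Fix $\varepsilon>0$. Let $\mathcal S$ consist of the functions $R+(\Delta+\varepsilon)I$, where $R$ is a test with $\|R(t)\|\le\kappa^2/\varepsilon+\kappa+\varepsilon$ a.e. This set is convex, bounded in $L^\infty$ and closed in $L^2$, hence weak∗ compact.

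For a.a. $t$, Lemma 2.6(ii) provides a matrix satisfying these pointwise conditions together with (5), forms on $E_t$ being extended by zero on $E_t^\perp$. The minorant condition need only be imposed at the projections on $E_t$ of rational vectors. The admissible matrices therefore form nonempty compact sets with a measurable graph, and a measurable selection exists.

Lemma 3.1 now gives a test with $\Omega_R\ge(\alpha-\Delta-\varepsilon)\|\cdot\|^2$ on $\mathcal C$. □

For convex constraints, the test can be taken to be a multiplier. Recall that $\Gamma_q=\mathbb E\max_{i\le q}\gamma_i^2$. We have $\Gamma_2=1+2/\pi$, and $\Gamma_q\sim2\ln q$ as $q\to\infty$.

**Theorem 3.3.** *Assume* (H1)–(H3), *and let $g_i''(\bar u(t))$ be positive semidefinite on $E_t$ for $i\in I_t$, a.e. Then some multiplier satisfies*

$$Q(e)+\Gamma_q\int_0^T\lambda g''(\bar u)[v]\,dt\ge\alpha\|e\|^2\quad\text{for all } e\in\mathcal C.\tag{6}$$

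*If moreover $Q\ge0$ on $\mathcal C$, then $\alpha_L\ge\alpha/\Gamma_q$.*

**Proof.** Fix $t$ and a centered Gaussian vector $\xi$ in $E_t$ with covariance $X$. For $i\in I_t$ put $m_i=\mathbb E\,g_i''[\xi]$. If $m_i=0$, then $g_i''[\xi]=0$ almost surely, and we drop the index $i$. Otherwise, by diagonalization,

$$Y_i:=g_i''[\xi]/m_i=\sum_kp_{ik}\zeta_{ik}^2,$$

where $(p_{ik})_k$ is a probability vector and the $\zeta_{ik}$ are jointly Gaussian and standard normal.

By convexity of the maximum, $\mathbb E\max_iY_i$ is at most the largest of the numbers $\mathbb E\max_i\zeta_{ik_i}^2$. Šidák's inequality [17] states that centered jointly Gaussian variables satisfy $\mathbb P(\max_i|\zeta_i|\le s)\ge\prod_i\mathbb P(|\zeta_i|\le s)$. Each of these numbers is therefore at most $\Gamma_q$. Since $\omega_t(\xi)\le(\max_iY_i)\max_{\lambda\in\Lambda_t}\sum_i\lambda_im_i$, we get

$$\psi_t^+(X)\le\Gamma_q\max_{\lambda\in\Lambda_t}\operatorname{tr}(\lambda g''(\bar u(t))X).$$

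A measurable choice of maximizers shows that Lemma 3.1 applies to the set of functions $\Gamma_q\lambda g''(\bar u)$, with $\lambda$ ranging over the multipliers. This proves (6). The last assertion follows by dividing (6) by $\Gamma_q$ and using $Q\ge Q/\Gamma_q$. □

A loss already occurs with two states and two convex constraints.

**Example 3.4.** For $u=(u_0,u_1,u_2)$ and $y\in\mathbb C\simeq\mathbb R^2$, consider

$$\operatorname{Min}\int_0^{2\pi}u_0\,dt-\frac{|y(2\pi)|^2}{24};\quad \dot y=\mathrm iy+u_1+\mathrm iu_2,\quad y(0)=0,\quad \tfrac12u_j^2\le u_0\ \ (j=1,2).$$

The zero trajectory satisfies (H1)–(H3) and (2). Its critical directions have $v_0=0$ and $z_0=0$, and

$$\Omega(v)=\int_0^{2\pi}\max(v_1^2,v_2^2)\,dt-\frac1{12}\Big|\int_0^{2\pi}e^{-\mathrm it}(v_1+\mathrm iv_2)\,dt\Big|^2.$$

For a suitable $s$, the modulus equals $\int(v_1\cos(t+s)+v_2\sin(t+s))\,dt$. Since $\int_0^{2\pi}(|\cos|+|\sin|)^2=2\pi+4$, its square is at most $(2\pi+4)\int\max(v_1^2,v_2^2)$. Hence $\alpha\ge(4-\pi)/12>0$.

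On the other hand, evaluating a test at $(1,\pm1)$ gives $R_{11}+R_{22}\le1$. The values of $\Omega_R$ at $v_1+\mathrm iv_2=e^{\mathrm it}$ and at $\mathrm ie^{\mathrm it}$ therefore add up to at most $2\pi-2\pi^2/3<0$. Every test, and in particular every multiplier, has a negative critical direction.

## 4. Sharpness at a given corner

We now prescribe the control constraints and show that Theorem 3.2 cannot be improved for them, even by using many tests at once.

### 4.1. Model problems

A *corner* is a pair $(c,g)$, where $c\in\mathbb R^{m*}$ and $g:\mathbb R^m\to\mathbb R^q$ is $C^2$, with the following properties:

- $g(0)=0$, and $g'(0)\bar v<0$ for some $\bar v$;
- the polytope $\Lambda=\{\lambda\ge0;\ c+\lambda g'(0)=0\}$ contains a vector with positive entries;
- $E=\operatorname{Ker}g'(0)$ is nonzero.

The corner is *rational* if $g'(0)$ has rational entries. We put $\omega(x)=\max_{\lambda\in\Lambda}\lambda g''(0)[x]$ on $E$ and $\Delta=\Delta(\omega)$, and we choose $\kappa$ as in Section 2.1. Below, $\|\cdot\|$ is the norm of $L^2(0,1)$ and $\Pi_V$ is the orthogonal projection on $V$.

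Let $V\ne\{0\}$ be a linear space of $E$-valued polynomials of degree less than $N$. Let $M\ge5\kappa$ be an integer, and let $|\theta|\le2\kappa$. The *model problem* is

$$
\begin{gathered}
\operatorname{Min}\ \int_0^1\Big(cu+\frac{M-\theta}2|u|^2\Big)dt-\frac M2\|\Pi_Vu\|^2;\\
\dot y_1=u,\quad \dot y_{j+1}=y_j\ \ (1\le j<N),\quad y(0)=0,\quad g(u(t))\le0 .
\end{gathered}\tag{7}
$$

Since $y_j(1)=\int_0^1\frac{(1-t)^{j-1}}{(j-1)!}u\,dt$, the term $\|\Pi_Vu\|^2$ is a quadratic form in $y(1)$. Thus (7) is a linear-quadratic instance of (P) with state dimension $n=mN$. The matrix of this form can be computed in polynomial time from a rational basis of $V$.

At $\bar w=0$ we have $p=0$ and $\Lambda_t=\Lambda$, and (H1)–(H3) hold. The Hamiltonian is strongly convex in $u$. It satisfies (2), because $cu\ge cu+\lambda g(u)\ge-\kappa|u|^2$ for small feasible $u$ and $\lambda\in\Lambda$. The critical space is $L^2(0,1;E)\times\{0\}$, and

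$$\alpha=a_M(V)-\theta,\qquad a_M(V):=\inf_{v\in L^2(0,1;E),\ \|v\|=1}\Big(M\operatorname{dist}(v,V)^2+\int_0^1\omega(v)\,dt\Big).\tag{8}$$

By Theorem 2.1, zero has weak quadratic growth if $\alpha>0$, and it is not a weak minimum if $\alpha<0$.

Our constructions start from *$\nu$-step functions*, that is, $E$-valued functions that are constant on each of $\nu$ equal cells of $[0,1]$. For a nonzero space $W$ of such functions, put

$$b(W)=\min\Big\{\int_0^1\omega(v)\,dt;\ v\in W,\ \|v\|=1\Big\}.$$

We use a standard fact on principal angles. If $W$ is finite dimensional, $\eta<1$, and a linear map $P$ satisfies $\|Pv-v\|\le\eta\|v\|$ on $W$, then $\dim PW=\dim W$ and $\|\Pi_{PW}-\Pi_W\|\le\eta$. Consequently

$$|\operatorname{dist}(v,PW)^2-\operatorname{dist}(v,W)^2|\le\eta\|v\|^2\quad\text{for all } v.\tag{9}$$

**Lemma 4.1.** *Let $0<\delta<1$, and take integers $M\ge5\kappa^2/\delta$ and $D\ge(3M/\delta)^2$. Let $W\neq\{0\}$ be a space of $\nu$-step functions, and let $V$ be its orthogonal projection on the polynomials of degree less than $N=D\nu$. Then*

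$$M\operatorname{dist}(v,V)^2\le\delta\|v\|^2\ \ (v\in W),\qquad b(W)-2\delta\le a_M(V)\le b(W)+\delta .$$

*For fixed $D$, a rational basis of $V$ is computable in polynomial time from one of $W$.*

**Proof.** Let $P$ be the projection on polynomials of degree less than $N$, and let $v$ be a $\nu$-step function of norm one. Its jumps $J_l$ satisfy $\sum|J_l|^2\le4\nu$. Replace each jump by a linear ramp of length $1/N$ to its right. The resulting function $h$ satisfies $\|v-h\|^2\le4\nu/(3N)$ and $\|\dot h\|^2\le4\nu N$.

The Legendre polynomials on $[0,1]$ are eigenfunctions of $-\frac d{dt}\,t(1-t)\frac d{dt}$, with eigenvalues $j(j+1)$. Hence $\|h-Ph\|\le\|\dot h\|/(2N)$, and so

$$\|v-Pv\|\le3\sqrt{\nu/N}\le\delta/M.$$

By (9), this gives the first estimate, as well as $|a_M(V)-a_M(W)|\le\delta$.

Clearly $a_M(W)\le b(W)$. Conversely, let $v\in L^2(0,1;E)$ have norm one, and put $d=\operatorname{dist}(v,W)$. The function $\omega-b(W)|\cdot|^2$ satisfies (3) with constant $2\kappa$, and its integral along $\Pi_Wv$ is nonnegative. Therefore

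$$Md^2+\int_0^1\omega(v)\,dt-b(W)\ge Md^2-4\kappa d\ge-4\kappa^2/M\ge-\delta .$$

Finally, $P$ is computed by integrating the shifted Legendre polynomials over the cells. Their coefficients are integers with $O(N)$ digits. □

### 4.2. The number of quadratic forms

The following construction is a random subspace argument of Dvoretzky type. For the net bound and Bernstein's inequality, see [18].

**Proposition 4.2.** *Fix a corner, an operator $X\succeq0$ on $E$ of trace one, and $\varepsilon>0$. There are integers $M\geq5\kappa$ and $D'$, and $c_1>0$, such that for every large $k$ some space $V$ of polynomials of degree less than $D'k$ has the following properties.*

(i) $a_M(V)\ge\psi^+(X)-\varepsilon$.

(ii) *For any family of at most $\exp(c_1k)$ tests, there is $v\in L^2(0,1;E)$ of norm one such that every $R$ in the family satisfies*

$$M\operatorname{dist}(v,V)^2+\int_0^1R[v]\,dt<\psi^-(X)+\varepsilon.$$

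**Proof.** Let $\delta>0$ be small. The constants in $O(\delta)$ depend only on $\kappa$.

Let $\xi_{lj}$, for $l\le\nu$ and $j\le k$, be independent copies of $\xi_X$. For $a\in\mathbb R^k$, let $v_a$ equal $\sum_ja_j\xi_{lj}$ on the $l$-th cell. If $|a|=1$, these $\nu$ values are independent copies of $\xi_X$. Both $|\xi_X|^2$ and $\omega(\xi_X)$ are subexponential, so

$$\big|\|v_a\|^2-1\big|\le\delta,\qquad\Big|\int_0^1\omega(v_a)\,dt-\psi^+(X)\Big|\le\delta\tag{10}$$

except with probability at most $4\exp(-c_2\nu)$. Here $c_2>0$ does not depend on $a$, $k$ or $\nu$.

The unit sphere of $\mathbb R^k$ has a $\delta$-net with at most $(3/\delta)^k$ points. Take $\nu=Lk$, where $L$ is an integer with $c_2L>\ln(3/\delta)$. With probability tending to one as $k\to\infty$, (10) holds on the whole net. The map $a\mapsto v_a$ then has norm at most $\sqrt{1+\delta}/(1-\delta)\le2$. By (3), the estimates (10) hold on the whole sphere with $O(\delta)$ in place of $\delta$.

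Put $X_l=k^{-1}\sum_j\xi_{lj}\xi_{lj}^\top$, and let $|\cdot|_1$ be the trace norm. Since $\mathbb E|X_l-X|_1\to0$, with probability tending to one we also have

$$\nu^{-1}\sum_l|X_l-X|_1\le\delta^2.\tag{11}$$

Fix an outcome with all these properties, and let $W=\{v_a;\ a\in\mathbb R^k\}$. Then $b(W)\ge\psi^+(X)-O(\delta)$. Lemma 4.1 provides $M$ and $V$, with $D'=DL$, and (i) holds if $\delta$ is small enough.

Let $R$ be a test. Restrict $R(t)$ to $E$ and truncate it as in Lemma 2.6(i), with parameter $\delta$. The result satisfies $R\le\tilde R$ and $\|\tilde R\|\le\kappa^2/\delta$, and by (4), $\operatorname{tr}(\tilde R(t)X)\le\psi^-(X)+\delta$. Let $A$ be the matrix of the form $a\mapsto\int\tilde R[v_a]\,dt$. By (11),

$$\|A\|\le4\kappa^2/\delta,\qquad k^{-1}\operatorname{tr}A\le\psi^-(X)+\delta+\kappa^2\delta .$$

Now take $a=k^{-1/2}(\gamma_1,\dots,\gamma_k)$. In an eigenbasis of $A$, Bernstein's inequality gives

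$$\mathbb P\big(A[a]>k^{-1}\operatorname{tr}A+\delta\big)\le\exp(-2c_1k),$$

with $c_1>0$ depending only on $\kappa$ and $\delta$. Moreover $|a|\to1$ in probability.

For large $k$ and any family of at most $\exp(c_1k)$ tests, a union bound therefore yields one $a$ such that $\|v_a\|^2=1+O(\delta)$ and $\int R[v_a]\,dt\le\psi^-(X)+O(\delta)$ for the whole family. Normalize $v_a$ and apply the first estimate of Lemma 4.1 to obtain (ii). □

**Theorem 4.3.** *Fix a corner with $\Delta>0$, and let $0<\varepsilon<\Delta$. There are $M$, $\theta$, $c_0>0$ and model problems* (7) *of arbitrarily large state dimension $n$ such that:*

(i) *zero satisfies the weak quadratic growth condition, with $\alpha\ge\Delta-\varepsilon$;*

(ii) *for any family of at most $\exp(c_0n)$ tests, the forms $\Omega_R$ are all negative on some common critical direction.*

*In particular $\alpha-\alpha_1\ge\Delta-\varepsilon$.*

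**Proof.** Choose $X$ of trace one with $\psi^+(X)-\psi^-(X)\ge\Delta-\varepsilon/3$. Apply Proposition 4.2 with $\varepsilon/3$, and set $\theta=\psi^-(X)+\varepsilon/3$, $N=D'k$ and $c_0=c_1/(mD')$. Then $|\theta|\le2\kappa$, and both assertions follow from (8) and Theorem 2.1. □

In these problems, even the necessary condition $\Omega\ge0$ of [7] becomes false when the maximum is restricted to any $\exp(c_0n)$ multipliers.

## 5. Complexity of the second-order condition

Theorem 4.3 leaves open whether some other method could do better than quadratic tests. Theorem 5.4 rules this out for polynomial-time methods, unless P = NP.

### 5.1. A gap lemma for subspaces

Consider conjunctions of clauses with three literals each. Call such a formula *far* if every assignment violates at least one tenth of its clauses. By Håstad [12], it is NP-hard to distinguish satisfiable formulas from far ones.

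The linear constraints in the next proof resemble those of [8, 11]. Amplification by tensor products is a familiar device, see for instance [4], and our induction is modeled on the approach of Dinur and Steurer [9] to parallel repetition.

**Lemma 5.1.** *For each $\eta>0$ there are a finite set $\mathcal A$ and a polynomial-time algorithm that maps a formula to a finite set $S$ and a rational basis of a nonzero space $Z\subset\mathbb R^{S\times\mathcal A}$, with the following properties.*

(i) *If the formula is satisfiable, then $Z$ contains an array $a$ all of whose rows $a(C,\cdot)$ are coordinate unit vectors.*

(ii) *If the formula is far, then every $a\in Z$ satisfies*

$$\sum_{C\in S}\max_{\sigma\in\mathcal A}a(C,\sigma)^2\le\eta\sum_{C\in S}\sum_{\sigma\in\mathcal A}a(C,\sigma)^2.\tag{12}$$

**Proof.** Let $S_1$ be the set of clauses, and let $\mathcal A_1=\{0,1\}^3\setminus\{0\}$. Write $l_i(C)$ for the $i$-th literal of $C$. Let $Z_1$ be the space of arrays for which there exist a number $s$ and numbers $p_l$, indexed by the literals, such that

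$$p_l+p_{\neg l}=s,\qquad\sum_\sigma a(C,\sigma)=s,\qquad\sum_{\sigma:\ \sigma_i=1}a(C,\sigma)=p_{l_i(C)}\tag{13}$$

for all $l$, $C$ and $i$. For $s=0$ and $p=0$, each row has seven unknowns and four equations, so $Z_1\neq\{0\}$.

A satisfying assignment gives an element of $Z_1$ as in (i): take $s=1$, let $p_l$ be the truth value of $l$, and let each row mark the truth values of its three literals.

Suppose now that the formula is far. We first prove a vector-valued estimate. Let the entries $a(C,\sigma)$ lie in $\mathbb R^J$, endowed with the maximum norm $|\cdot|_\infty$, and let each coordinate array belong to $Z_1$. Then (13) holds with vectors $s$ and $p_l$. In each row choose an entry of largest norm. Denote its label by $\sigma_C$, its norm by $m_C$, and the sum of the norms of the six other entries by $r_C$. Thus $m_C\le|s|_\infty+r_C$.

Declare a variable $x$ true iff $|p_x|_\infty>|p_{\neg x}|_\infty$. Suppose that $r_C<|s|_\infty/2$. Choose $i$ with $(\sigma_C)_i=1$, and put $l=l_i(C)$. By (13),

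$$|p_{\neg l}|_\infty\le r_C<|s|_\infty/2<|p_l|_\infty,$$

so $C$ is satisfied. At least one tenth of the clauses therefore have $r_C\ge|s|_\infty/2$, which gives $|S_1|\,|s|_\infty^2\le40\sum_Cr_C^2$. It follows that

$$\sum_Cm_C^2\le82\sum_Cr_C^2\le492\Big(\sum_{C,\sigma}|a(C,\sigma)|_\infty^2-\sum_Cm_C^2\Big).$$

With $\rho=492/493$, we have proved, independently of $J$,

$$\sum_C\max_\sigma|a(C,\sigma)|_\infty^2\le\rho\sum_{C,\sigma}|a(C,\sigma)|^2_\infty.\tag{14}$$

Take $S=S_1^k$, $\mathcal A=\mathcal A_1^k$ and $Z=Z_1^{\otimes k}$. Property (i) passes to tensor powers. We prove (12) with $\eta=\rho^k$ by induction, the case $k=1$ being (14).

Write $C=(C_1,C')$ and $\sigma=(\sigma_1,\sigma')$. For fixed $C'$, apply (14) with coordinates indexed by $\sigma'$. Summing over $C'$ gives

$$\sum_C\max_\sigma a(C,\sigma)^2\le\rho\sum_{C_1,\sigma_1}\ \sum_{C'}\max_{\sigma'}a(C,\sigma)^2 .$$

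For fixed $(C_1,\sigma_1)$, the remaining array belongs to $Z_1^{\otimes(k-1)}$, so the induction hypothesis bounds the inner sum as required.

Finally, fix $k$ with $\rho^k\le\eta$. Gaussian elimination and Kronecker products give a basis of $Z$ in polynomial time. □

### 5.2. The threshold

**Lemma 5.2.** *Let $\xi$ be a bounded centered random vector in $E$ whose covariance $X$ has trace one, and let $\delta>0$. There is $K>0$ such that, for any finite number of independent copies $\xi_\sigma$ and any real numbers $a_\sigma$,*

$$\mathbb E\,\omega\Big(\sum_\sigma a_\sigma\xi_\sigma\Big)\ge(\psi^+(X)-\delta)\sum_\sigma a_\sigma^2-K\max_\sigma a_\sigma^2 .$$

**Proof.** We may assume $\sum a_\sigma^2=1$. Along any sequence of such families with $\max|a_\sigma|\to0$, the sums converge in law to $\xi_X$, by Lindeberg's theorem. Their fourth moments are bounded, so the left side converges to $\psi^+(X)$.

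Hence there is $\tau>0$ such that the left side is at least $\psi^+(X)-\delta$ whenever $\max|a_\sigma|\le\tau$. In all cases it is at least $-\kappa$, while $\psi^+(X)\le\kappa$. So $K=2\kappa/\tau^2$ works. □

From now on, a space $V$ is encoded by the full lists of coefficients of a rational basis.

**Proposition 5.3.** *Fix a rational corner, an operator $X\succeq0$ on $E$ of trace one, and $\varepsilon>0$. There are an integer $M\ge5\kappa$ and a polynomial-time map from formulas to spaces $V$ such that*

$$a_M(V)\le\psi^-(X)+\varepsilon\ \text{ for satisfiable formulas},\qquad a_M(V)\ge\psi^+(X)-\varepsilon\ \text{ for far formulas}.$$

**Proof.** Let $\delta=\min(\varepsilon,1)/5$. Take a nearly optimal decomposition $X=\sum_{j\le r}x_jx_j^\top$ in the definition of $\psi^-$. Approximate the vectors $\pm\sqrt r\,x_j$ by rational vectors of $E$, preserving the symmetry, and rescale. This gives a finite symmetric list $F$, a real multiple of a rational list, whose uniform random element $\xi$ satisfies

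$$\mathbb E|\xi|^2=1,\qquad \mathbb E\,\omega(\xi)\le\psi^-(X)+\delta,\qquad \psi^+(\mathbb E\,\xi\xi^\top)\ge\psi^+(X)-\delta .$$

Let $K$ be given by Lemma 5.2, and apply Lemma 5.1 with $\eta=\delta/K$. Neither $F$ nor $\mathcal A$ depends on the formula.

Divide $[0,1]$ into equal cells indexed by $S\times F^{\mathcal A}$. For $a\in Z$, let

$$v_a=\sum_\sigma a(C,\sigma)x_\sigma\quad\text{on the cell }(C,(x_\sigma)_{\sigma\in\mathcal A}).$$

The space $W=\{v_a;\ a\in Z\}$ has a rational basis computable in polynomial time. On a uniformly chosen cell, the $x_\sigma$ are independent copies of $\xi$, so $\|v_a\|^2=|S|^{-1}\sum_{C,\sigma}a(C,\sigma)^2$.

If the formula is satisfiable, the array in Lemma 5.1(i) gives $\|v_a\|=1$ and $\int\omega(v_a)\,dt=\mathbb E\,\omega(\xi)$. Thus $b(W)\le\psi^-(X)+\delta$.

If the formula is far, apply Lemma 5.2 to each row and then use (12). For all $a\in Z$, we obtain

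$$\int_0^1\omega(v_a)\,dt\ge(\psi^+(X)-2\delta-K\eta)\|v_a\|^2 .$$

Thus $b(W)\ge\psi^+(X)-3\delta$. Lemma 4.1 turns $W$ into the required $V$. □

**Theorem 5.4.** *Fix a rational corner with defect $\Delta$, and consider the zero trajectory of* (7), *the input being $V$.*

(i) *If $0<\varepsilon<\Delta$, there are $M$ and a rational $\theta$ for which it is NP-hard to distinguish between the following two cases:*

- *$\alpha<0$, so that zero is not a weak minimum;*
- *$\alpha\ge\Delta-\varepsilon$, so that zero has weak quadratic growth.*

(ii) *For every $\varepsilon>0$, every fixed admissible $M$ and every fixed admissible rational $\theta$, the cases $\alpha\le0$ and $\alpha\ge\Delta+\varepsilon$ can be distinguished in polynomial time.*

**Proof.** (i) Choose $X$ of trace one with $\psi^+(X)-\psi^-(X)\ge\Delta-\varepsilon/4$, and apply Proposition 5.3 with $\varepsilon/4$. Take a rational $\theta$ strictly between $\psi^-(X)+\varepsilon/4$ and $\psi^-(X)+\varepsilon/2$. Then $|\theta|\le2\kappa$. By (8), satisfiable formulas give $\alpha<0$ and far formulas give $\alpha\ge\Delta-\varepsilon$.

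(ii) Fix a rational $\delta\in(0,\min(\varepsilon,1)/8)$. Approximate from below, by rational forms, a sufficiently fine finite net of the set $\mathcal R_\delta$ in Lemma 2.6. The convex hull $\mathcal R$ of these forms is a fixed rational polytope of minorants of $\omega$, and

$$\max_{R\in\mathcal R}\operatorname{tr}(RX)\ge\psi^+(X)-(\Delta+2\delta)\operatorname{tr}X\quad\text{for all } X\succeq0 .\tag{15}$$

A polynomial $v$ of degree less than $N$ satisfies $\|\dot v\|_\infty\le2N^2\|v\|_\infty\le2N^3\|v\|$, by Markov's inequality and the Legendre expansion. Take $\nu=\lceil2MN^3/\delta\rceil$, let $P$ be the operator of averaging over $\nu$ equal cells, and set $W=PV$. By (9), the forms $M\operatorname{dist}(\cdot,V)^2$ and $M\operatorname{dist}(\cdot,W)^2$ differ by at most $\delta\|\cdot\|^2$. Define

$$B=\max_R\ \min_v\Big(M\operatorname{dist}(v,W)^2+\int_0^1R[v]\,dt\Big),$$

where $R$ is constant on each cell with values in $\mathcal R$, and $v$ ranges over the $\nu$-step functions of norm one.

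Computing $B$ amounts to maximizing a least eigenvalue, a concave Lipschitz function, over a product of $\nu$ fixed simplices. The data are rational and of polynomial size, so the ellipsoid method [10] computes $B$ within $\delta$ in polynomial time. We claim that

$$\alpha-\Delta-3\delta\le B-\theta\le\alpha+\delta.\tag{16}$$

By (15) and Lemma 3.1, some measurable $R$ with values in $\mathcal R$ satisfies $\Omega_R\ge(\alpha-\Delta-2\delta)\|\cdot\|^2$ on $\mathcal C$. On step functions, we may replace $R$ by its cell averages. Replacing $V$ by $W$ costs at most $\delta$. This proves the first inequality.

For the second, taking $v\in W$ in the definition of $B$ shows that $B\le\kappa$. Hence $x\mapsto(M-B)|x|^2+\omega(x)$ is convex. The functional

$$v\mapsto\int_0^1\big((M-B)|v|^2+\omega(v)\big)\,dt-M\|\Pi_Wv\|^2$$

is nonnegative on step functions, since the elements of $\mathcal R$ are minorants of $\omega$. By Jensen's inequality and the identity $\Pi_WP=\Pi_W$, it does not increase when $v$ is replaced by $Pv$. It is therefore nonnegative on $L^2(0,1;E)$. This gives $B\le a_M(W)\le a_M(V)+\delta$, and (16) follows.

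By (16), $B-\theta\le\delta$ if $\alpha\le0$, and $B-\theta\ge5\delta$ if $\alpha\ge\Delta+\varepsilon$. The computed value separates the two cases. □

By Lemma 2.4, part (i) applies to every rational corner at which no single multiplier has the largest curvature on all of $E$.

### 5.3. Convex problems

**Corollary 5.5.** *Let $q\ge2$. Consider the model problems with $\theta=0$, controls $u=(u_0,\dots,u_q)$, and the corner*

$$cu=u_0,\qquad g_i(u)=\tfrac12u_i^2-u_0,\quad i=1,\dots,q.$$

*These problems are convex in $u$, and the supremum of $\alpha/\alpha_L$ over them equals $\Gamma_q$. For every $\Gamma\in[1,\Gamma_q)$, it is NP-hard to compute a number in $[\alpha/\Gamma,\alpha]$.*

**Proof.** The cost $\int u_0\,dt+\frac M2\operatorname{dist}(u,V)^2$ is convex, and so are the constraints. Here $E\simeq\mathbb R^q$ and $\omega(x)=\max_ix_i^2$, whence $\alpha\ge1/q$. Theorem 3.3 gives $\alpha/\alpha_L\le\Gamma_q$.

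Take $X=I/q$. Then $\psi^+(X)=\Gamma_q/q$, while decomposing $X$ into equal multiples of the $2^q$ sign vectors gives $\psi^-(X)\le1/q$. For each $\varepsilon>0$, Proposition 4.2 yields a problem with $\alpha\ge\Gamma_q/q-\varepsilon$ and $\alpha_L\le\alpha_1\le1/q+\varepsilon$. The supremum is therefore $\Gamma_q$.

By Proposition 5.3, it is NP-hard to distinguish $\alpha\le1/q+\varepsilon$ from $\alpha\ge\Gamma_q/q-\varepsilon$. For small $\varepsilon$, a number in $[\alpha/\Gamma,\alpha]$ would distinguish them. □

**Remark 5.6.** Strict complementarity enters Lemma 3.1 through the linearity of $\mathcal C$, and we claim no upper bound without it. In Theorems 4.3 and 5.4 the control set is fixed, but the state dimension grows.
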